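# Finite transitive structures are Maltsev or interpret everything with parameters

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study what a large automorphism group forces on a finite structure that does not primitively positively interpret all finite structures with parameters. If the group is transitive, we show that the structure has a Maltsev polymorphism. More generally, every finite core without such an interpretation has a polymorphism that is Maltsev on each orbit. Consequently, for a finite transitive template with constants, either the constraint satisfaction problem is NP-complete or its solutions can be counted in polynomial time. We also list the connected finite vertex-transitive digraphs on the tractable side: apart from the single loopless vertex, they are certain products of a directed cycle with de Bruijn digraphs.

## I. Introduction

### A. The story

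Behind the complexity dichotomies for constraint satisfaction problems (CSPs) stand structural ones. Hell and Nešetřil [14] for graphs, and Barto, Kozik and Niven [3] for smooth digraphs, found simple conditions under which a template pp-interprets with parameters every finite structure. Following [1], we abbreviate "every finite structure" to EVERYTHING. By the theorem of Bulatov [9] and Zhuk [20], a finite core without such an interpretation has a tractable CSP.

Barto, Bodor, Kozik, Mottet and Pinsker [1] brought automorphism groups into the finite theory, on their way to $\omega$-categorical structures. That route was continued in [7]. One of their theorems says that a finite smooth digraph pp-interprets EVERYTHING with parameters if its quotient by a group of automorphisms is loopless and has algebraic length 1. Their first illustration is the 6-cycle, whose hardness they deduce from its antipodal map.

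Automorphisms can thus be a source of hardness, and we ask how far this goes. *Which finite structures with a transitive automorphism group fail to pp-interpret EVERYTHING with parameters?* Directed cycles and translation-invariant linear equations do. One might also expect symmetric versions of 2-SAT or Horn-SAT. We show that there are none.

The closest result we know is due to Szendrei [19]. She proved that a finite simple algebra with surjective basic operations and no proper subalgebras is quasiprimal, affine, or equivalent to a matrix power of a unary permutational algebra. Applied to the idempotent polymorphisms together with the automorphisms, this settles our question for *primitive* groups. Without simplicity, her hypotheses do not yield a Maltsev term even for algebras with an idempotent commutative binary operation (Section VI). A different argument is therefore needed.

### B. Our contributions

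*1) Szendrei, revisited.* A ternary operation $m$ is *Maltsev on* a set $O$ if $m(a,b,b)=a=m(b,b,a)$ for all $a,b\in O$. A structure is *transitive* if its automorphism group is.

**Theorem 1.** *Let $\mathfrak A$ be a finite structure and $\mathcal G\le\operatorname{Aut}(\mathfrak A)$. If $\mathfrak A$ expanded by the 1-orbits of $\mathcal G$ does not pp-interpret EVERYTHING with parameters, then it has a polymorphism that is Maltsev on every 1-orbit.*

*In particular, a finite transitive structure either pp-interprets EVERYTHING with parameters or has a Maltsev polymorphism, and not both.*

In a core the orbits are pp-definable. We therefore obtain an invariance property with no transitivity assumption, which extends to the finite orbits of $\omega$-categorical structures.

**Theorem 2.** *Let $\mathfrak A$ be a finite core or an $\omega$-categorical model-complete core that does not pp-interpret EVERYTHING with parameters. For every finite $F\subseteq A$, some polymorphism is Maltsev on all finite 1-orbits of the pointwise stabilizer of $F$. In particular, if $\mathfrak A$ is finite, then a single polymorphism $m$ satisfies*
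$$m(\alpha(x),x,x)\approx\alpha(x)\approx m(x,x,\alpha(x))\qquad\text{for all }\alpha\in\operatorname{Aut}(\mathfrak A).$$

*2) Bulatov and Dalmau, revisited.* For general templates, tractable decision does not imply a Maltsev polymorphism, and a Maltsev polymorphism does not exclude #P-complete counting [8]. Transitivity closes both gaps. Write $\mathfrak A_c$ for the expansion of $\mathfrak A$ by all singleton unary relations.

**Theorem 3.** *Let $\mathfrak A$ be a finite transitive structure of finite signature. If $\mathfrak A$ has no Maltsev polymorphism, then $\operatorname{CSP}(\mathfrak A_c)$ is NP-complete. Otherwise, the solutions to instances of $\operatorname{CSP}(\mathfrak A_c)$ can be counted in polynomial time.*

The only algorithm needed is that of Bulatov and Dalmau [10]. The general dichotomy theorem is not used.

*3) The 6-cycle, revisited.* Let $\mathfrak C_n$ be the directed cycle on $\mathbb Z_n$, so that $\mathfrak C_1$ is a loop. The *de Bruijn digraph* $\mathfrak D(q,k)$ has vertex set $\mathbb Z_q^k$ and edges $w_1\dots w_k\to w_2\dots w_{k+1}$.

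**Theorem 4.** *Up to isomorphism, the finite, weakly connected, vertex-transitive digraphs with at least one edge that do not pp-interpret EVERYTHING with parameters are exactly the direct products*
$$\mathfrak C_n\times\mathfrak D(q_1,1)\times\dots\times\mathfrak D(q_n,n),\qquad n,q_1,\dots,q_n\ge1 .$$

The undirected graphs on this list are the cliques with all loops and the graphs $K_{q,q}$. The products with a single nontrivial de Bruijn factor appear in work of Praeger [17].

## II. Preliminaries

### A. Relations

Structures are relational, and signatures may be infinite unless stated otherwise. For pp-definitions, pp-interpretations, orbits and model-complete cores we follow [1].

For $S\subseteq X\times Y$, where $X$ and $Y$ may themselves be relations, the *section* at $x$ is $S_x=\{y:(x,y)\in S\}$. We call $S$ *linked* if it is subdirect and connected as a bipartite graph.

An *$i$-fibre* of $R\subseteq A^n$ is a nonempty section obtained by fixing all coordinates except the $i$th. We call $R$ *rectangular* if, for each $i$, any two $i$-fibres are equal or disjoint. For binary $R$ this says that $(a,c),(b,c),(b,d)\in R$ implies $(a,d)\in R$. Sections of rectangular relations are rectangular.

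A *tolerance* on $D$ is a reflexive and symmetric binary relation on $D$. A ternary relation on $D$ is *totally reflexive* if it contains every triple with a repeated entry.

### B. Polymorphisms and identities

An operation $c$ of arity $p\ge2$ is *cyclic* if $c(x_1,\dots,x_p)\approx c(x_2,\dots,x_p,x_1)$. We use two facts about a finite structure $\mathfrak A$.

- **(F1)** A nonempty relation is pp-definable with parameters in $\mathfrak A$ iff it is invariant under all idempotent polymorphisms [6].
- **(F2)** The following are equivalent [11], [2]: $\mathfrak A$ does not pp-interpret EVERYTHING with parameters; its idempotent polymorphisms satisfy some identities that projections cannot satisfy; it has an idempotent cyclic polymorphism.

The *star product* of a $p$-ary $f$ and a $q$-ary $h$ is
$$f(h(x_{11},\dots,x_{1q}),\dots,h(x_{p1},\dots,x_{pq})).$$
An operation is *argument-transitive* if it is invariant under a transitive group of permutations of its arguments. Cyclic operations have this property, and star products preserve it.

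## III. Maltsev polymorphisms on orbits

Theorems 1–3 follow from one statement about relations, whose proof occupies Section IV.

### A. Sorted relations and the main theorem

From now on, *definable* means pp-definable with parameters. Given $\mathcal G\le\operatorname{Aut}(\mathfrak A)$, a relation is *sorted* if it is nonempty, definable, $\mathcal G$-invariant, and contained in a product $O_1\times\dots\times O_n$ of 1-orbits. Its $i$th projection is then all of $O_i$. Projections of sorted relations are sorted.

**Theorem 5.** *Let $\mathfrak A$ be a finite structure with an idempotent cyclic polymorphism, and let $\mathcal G\le\operatorname{Aut}(\mathfrak A)$. Then every sorted relation is rectangular.*

The $i$-fibres of a rectangular sorted relation partition $O_i$ and are permuted transitively by $\mathcal G$. In particular, they all have the same size.

### B. From relations to identities

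The passage from local to global Maltsev operations below is a many-sorted form of an argument of Freese and Valeriote [13].

*Proof of Theorem 1.* We work in the expansion by 1-orbits, to which Theorem 5 applies by (F2). Let $S$ be a nonempty definable subset of a product of two orbits. In a formula defining $S$, replace each parameter by a new free variable, and restrict every free variable to the corresponding orbit. The result is a sorted relation having $S$ as a section. Hence $S$ is rectangular.

Let $L,K$ be sets of pairs, each pair lying within an orbit. Say that an idempotent ternary polymorphism $f$ *serves* $(L,K)$ if
$$f(a,b,b)=a\ \text{ for }(a,b)\in L,\qquad f(c,c,d)=d\ \text{ for }(c,d)\in K.$$
We find such an $f$ by induction on $|L|+|K|$. If one of the sets is empty, a projection works.

If $L=\{(a,b)\}$ and $K=\{(c,d)\}$, consider the set of all pairs $(f(a,b,b),f(c,c,d))$ with $f$ an idempotent polymorphism. It is definable by (F1), lies in a product of two orbits, and contains $(a,c),(b,c),(b,d)$. It therefore contains $(a,d)$.

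Otherwise, after reversing the order of arguments if necessary, $|L|\ge2$. Pick $(a,b)\in L$ and let $f$ serve $(L\setminus\{(a,b)\},K)$. The element $a'=f(a,b,b)$ lies in the orbit of $a$, so some $h$ serves $(\{(a,a')\},K)$. Then
$$h\big(x,\ f(x,y,y),\ f(x,y,z)\big)$$
serves $(L,K)$.

Taking $L$ and $K$ as large as possible proves the first statement. The second follows, its two cases being exclusive by (F2). ∎

*Proof of Theorem 2.* Let $\mathcal G$ be the stabilizer. It has finitely many 1-orbits, and we may assume that some are finite. Enumerate the union of the finite ones by a tuple, and let $P$ be the $\mathcal G$-orbit of this tuple. Then $P$ is finite. It is pp-definable with parameters from $F$, because orbits of tuples are pp-definable in model-complete cores [4].

Let $\mathfrak P$ be the structure on $P$ with all relations pp-definable in $(\mathfrak A,F)$. It is transitive. It does not pp-interpret EVERYTHING with parameters, since otherwise $\mathfrak A$ would. By Theorem 1 it has a Maltsev polymorphism $m$.

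The actions on $P$ of the ternary polymorphisms of $(\mathfrak A,F)$ form a subset of $P^{P^3}$. This subset is invariant under all polymorphisms of $(\mathfrak A,F)$, so it is a relation of $\mathfrak P$ by [5], [6]. It contains the three projections, and hence contains $m$. Thus some polymorphism of $\mathfrak A$ is Maltsev on $P$, and so on every coordinate projection of $P$. The displayed identities are the case $F=\emptyset$. ∎

### C. Deciding and counting

*Proof of Theorem 3.* Without a Maltsev polymorphism, Theorem 1 gives a pp-interpretation of $K_3$ in $\mathfrak A_c$, and NP-completeness follows [11].

With one, the algorithm of [10] decides $\operatorname{CSP}(\mathfrak A_c)$ in polynomial time, and by fixing variables one at a time it finds a solution $s$ if there is one. Order the variables $x_1,\dots,x_n$ so that those with singleton constraints are $x_1,\dots,x_l$. Let $R$ be the solution set of the remaining constraints.

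The projection of $R$ to the first $i$ coordinates is sorted with respect to $\operatorname{Aut}(\mathfrak A)$, so its $i$-fibres have a common size $d_i$. The number of solutions is therefore $d_{l+1}\cdots d_n$. We compute $d_i$ by testing, for each $a\in A$, whether $(s_1,\dots,s_{i-1},a)$ extends to a tuple of $R$. ∎

The core of a finite transitive structure is transitive: compose automorphisms with a retraction onto the core. Adding constants to a core preserves the complexity of its CSP [11]. So, also without constants, a finite transitive template has an NP-complete CSP unless its core has a Maltsev polymorphism.

## IV. Proof of Theorem 5

Fix $\mathfrak A$, $\mathcal G$ and an idempotent cyclic polymorphism $c$. Note that $\mathcal G$ maps definable relations to definable relations. We write $\mathcal G_D$ for the setwise stabilizer of $D\subseteq A$.

A *cell* is a nonempty definable set $D\subseteq A$ on which $\mathcal G_D$ is transitive. A *box* is a product of finitely many cells. If a cell $D$ is partitioned into definable sets that are permuted by $\mathcal G_D$, then each part is a cell.

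The proof has four steps. We first exclude ideals from cells. Next we show that centers of cells have a Helly property. This forces certain ternary relations to be full, and an induction on the arity finishes the argument.

### A. Excluding ideals

For $g\in\mathcal G$ put $c^g(x_1,\dots,x_p)=g\,c(g^{-1}x_1,\dots,g^{-1}x_p)$. Let $t$ be the star product of all the $c^g$, in any order. It is an idempotent, argument-transitive polymorphism.

An *ideal* of a nonempty definable relation $B$ is a nonempty subset $I\subseteq B$, not necessarily definable, with $t(I,B,\dots,B)\subseteq I$. By argument-transitivity, the position of $I$ does not matter. We call $B$ *ideal-free* if its only ideal is $B$. Ideals are a variant of the cube term blockers of [16].

**Lemma 6.**

(a) *Every cell is ideal-free.*

(b) *Let $B\subseteq X\times A$ be definable and project onto $X$. If $X$ and all the $B_x$ are ideal-free, then so is $B$. In particular, boxes are ideal-free.*

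*Proof.* (a) A nonempty subset $I$ of a cell $D$ is an ideal iff $c^g(I,D,\dots,D)\subseteq I$ for all $g\in\mathcal G$. Indeed, $t$ is composed from the $c^g$, and by idempotency each $c^g$ arises from $t$ by identifying variables. It follows that $\mathcal G_D$ permutes the ideals of $D$.

Any two ideals $I,J$ meet, because $t(I,J,D,\dots,D)\subseteq I\cap J$. So there is a least ideal. It is $\mathcal G_D$-invariant and therefore equals $D$.

(b) An ideal $I$ of $B$ projects to an ideal of $X$, hence onto $X$. By idempotency each $I_x$ is an ideal of $B_x$, so $I_x=B_x$. ∎

**Lemma 7.** *Let $X$ be ideal-free, and let $T\subseteq X\times D^2$ be definable, with every $T_x$ a tolerance on $D$. Then every pair in $\bigcup_xT_x$ is joined by a path in $\bigcap_xT_x$.*

*Proof.* For $S\subseteq D^2$ let
$$S'=\{(t(a,\bar z),t(b,\bar z)):(a,b)\in S,\ \bar z\text{ a tuple over }D\}.$$
Each $(a,b)\in S$ is joined by a path in $S'$. By argument-transitivity, the elements $t(b,\dots,b,a,\dots,a)$ form such a path. Moreover, if $S\subseteq T_x$, then reflexivity gives $S'\subseteq T_y$ for every $y\in t(x,X,\dots,X)$.

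Fix $x\in X$. Put $S_0=T_x$ and $S_{k+1}=S_k'$, and put $X_0=\{x\}$ and $X_{k+1}=t(X_k,X,\dots,X)$. By induction, $S_k\subseteq T_y$ for all $y\in X_k$, and every pair of $T_x$ is joined by a path in $S_k$. The sets $X_k$ increase and stabilize at an ideal, which must be $X$. ∎

### B. Centers

**Definition 8.** A *center* of a definable relation $B$ is a nonempty set of the form $Z=\{b\in B:S_b=Y\}$, where $Y$ is a box, $S\subseteq B\times Y$ is definable, and $S_b\neq\emptyset$ for all $b\in B$.

This is the notion used in [18], [20], [1], with the added demand that $Y$ be a box. Centers are definable, being intersections of sections of $S$. If $Z$ is a center of $B$ and $g\in\mathcal G$, then $gZ$ is a center of $gB$.

**Lemma 9.** *Let $Z$ be a center of $B$, and let $\pi$ denote a projection to some, possibly all, coordinates.*

(a) *A nonempty intersection of two centers of $B$ is a center of $B$.*

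(b) *If $B'$ is definable and $\pi(B')\subseteq B$, then $B'\cap\pi^{-1}(Z)$ is empty or a center of $B'$.*

(c) *$\pi(Z)$ is a center of $\pi(B)$.*

*Proof.* Let $S$ and $Y$ witness $Z$. For (a), use the sections $S_b\times S'_b$, where $S'$ witnesses the other center. For (b), use the sections $S_{\pi(b)}$. For (c), use the box $Y^{|Y|}$ and the sections $\bigcup_{\pi(b)=a}(S_b)^{|Y|}$. Such a section is full if $a\in\pi(Z)$, and otherwise it misses every tuple enumerating $Y$. ∎

The next lemma adapts Zhuk's proof that centers absorb [20], [21].

**Lemma 10.** *There is an idempotent polymorphism $u$, of some arity $M$, with the following property. For every cell $E$ and every center $Z$ of $E$, the operation $u$ maps each tuple over $E$ with at most one entry outside $Z$ into $Z$.*

*Proof.* Let $S$ and $Y$ witness $Z$. If $a\in E$ and $\bar z$ is a tuple over $Z$, then
$$S_{t(a,\bar z)}\supseteq t(S_a,Y,\dots,Y)\supseteq S_a .$$
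Since $Y$ is ideal-free, the second inclusion is strict unless $S_a=Y$. The same holds with $a$ in any other position, and $t$ preserves $Z$. Hence the $k$-fold star power of $t$ works for $Z$ whenever $k\ge|Y|$. There are finitely many pairs $(E,Z)$, so one $k$ works for all of them. ∎

The following lemma is the key step. Contradicting absorption by repeatedly doubling an essential relation is an idea of Zhuk [20], [21]. His doubling requires the absence of binary absorption, which cells need not satisfy. We double by gluing together translates under $\mathcal G$.

**Lemma 11.** *Let $Z_1,Z_2,Z_3$ be centers of cells $E_1,E_2,E_3$. If $R\subseteq E_1\times E_2\times E_3$ is definable and its three binary projections are full, then $R$ meets $Z_1\times Z_2\times Z_3$.*

*Proof.* Consider a definable $R\subseteq E_1\times\dots\times E_n$, where the $E_i$ are cells with chosen centers $Z_i$. Call it *essential* if it misses $Z_1\times\dots\times Z_n$, but for each $i$ contains a tuple $r^i$ with $r^i_j\in Z_j$ for all $j\ne i$. An essential relation has arity less than $M$, since otherwise $u(r^1,\dots,r^M)$ would lie in $R\cap\prod_i Z_i$.

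A counterexample to the lemma is an essential ternary relation. Suppose one exists, and let $R$ be an essential relation of the largest possible arity $n\ge3$. We construct one of larger arity.

Write $Z=Z_1\times\dots\times Z_{n-1}$, and for $i<n$ let $x^i$ consist of the first $n-1$ entries of $r^i$. Let $S\subseteq E_n\times Y$ witness the center $Z_n$. The set $\bigcup_{z\in Z}R_z$ is nonempty, because of $r^n$, and it is disjoint from $Z_n$. Choose $b$ in this set so that $U=S_b$ is maximal under inclusion. Then $\emptyset\ne U\ne Y$. Define
$$Q(x,y)\ \equiv\ \exists e\ \Big(R(x,e)\wedge S(e,y)\wedge\bigwedge_{v\in U}S(e,v)\Big).$$
By maximality, $\bigcup_{z\in Z}Q_z=U$. For $i<n$ we have $Q_{x^i}=Y$, because the last entry of $r^i$ lies in $Z_n$.

Since $Y$ is a product of cells, there are two tuples of $Y$, one inside and one outside $U$, that differ in a single coordinate. Let $D$ be the cell at that coordinate. Fix the other coordinates of $y$ to their common values. This turns $Q$ into a definable $Q'\subseteq E_1\times\dots\times E_{n-1}\times D$ such that

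- $W=\bigcup_{z\in Z}Q'_z$ is a nonempty proper subset of $D$, and
- $Q'_{x^i}=D$ for all $i<n$.

As $\mathcal G_D$ is transitive on $D$, the translates of $W$ under $\mathcal G_D$ have empty intersection. Choose $g_1,\dots,g_k\in\mathcal G_D$ with $\bigcap_jg_jW=\emptyset$ and $k$ minimal. Then $k\ge2$. Define
$$R'(x_1,\dots,x_k)\ \equiv\ \exists w\ \bigwedge_{j=1}^k(g_jQ')(x_j,w),$$
where each $x_j$ is an $(n-1)$-tuple of variables.

We claim that $R'$ is essential for the centers $g_jZ_i$ of the cells $g_jE_i$. It has no tuple with $x_j\in g_jZ$ for all $j$, since the witness $w$ would lie in every $g_jW$. Given $j$ and $i$, take $w\in\bigcap_{l\ne j}g_lW$, matching tuples $x_l\in g_lZ$ for $l\neq j$, and $x_j=g_jx^i$. This is a tuple of $R'$ that lies in the centers at every position except $(j,i)$.

The arity of $R'$ is $k(n-1)\ge2n-2>n$, a contradiction. ∎

### C. Filling ternary relations

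Call a nonempty definable $D\subseteq A$ *filled* if $D^3$ is the only definable totally reflexive ternary relation on $D$. The next lemma is the common-neighbour construction from Rosenberg's classification [18], which also appears in [1].

**Lemma 12.** *Let $D$ be filled.*

(a) *If $S\subseteq B\times D$ is definable and any two elements of $D$, equal or not, lie in a common section $S_b$, then $S_b=D$ for some $b$.*

(b) *If $T\ne D^2$ is a definable connected tolerance on $D$, then for some relational power $S$ of $T$, the set $\{a\in D:S_a=D\}$ is nonempty and proper.*

*Proof.* (a) Otherwise, let $\{a_1,\dots,a_k\}\subseteq D$ be a set of least size that lies in no section. Then $k\ge3$. The relation "$x,y,z,a_4,\dots,a_k$ lie in a common section" is definable and totally reflexive, and it omits $(a_1,a_2,a_3)$. This is impossible.

(b) Repeated squaring of $T$ yields a power $S\ne D^2$ whose square is $D^2$. Apply (a) to $S$. ∎

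**Lemma 13.** *Let $E_1,E_2,E_3$ be cells, and let $R\subseteq E_1\times E_2\times E_3$ be definable. Suppose that the binary projections of $R$ are full and that $R_a\subseteq E_2\times E_3$ is linked for every $a\in E_1$. Then $R=E_1\times E_2\times E_3$.*

*Proof.* We use induction on $|E_1|+|E_2|+|E_3|$.

*Case 1: no $E_i$ has a proper center.* We first check that $E_2$ is filled. Let $T$ be a definable totally reflexive ternary relation on $E_2$, and let $b\in E_2$. The reflexive relation $T_b$ witnesses a center of $E_2$ containing $b$. This center is all of $E_2$, so $T_b$ is full.

Now fix $a\in E_1$. Having a common neighbour in $R_a$ is a definable connected tolerance on $E_2$. It is full, since otherwise Lemma 12(b) would give a proper center. By Lemma 12(a), some element of $E_3$ is adjacent in $R_a$ to all of $E_2$. Such elements form a center of $E_3$, so $R_a$ is full.

*Case 2: some $E_i$ has a proper center.* For each $i$, the minimal centers of $E_i$ are pairwise disjoint by Lemma 9(a), and they are permuted by $\mathcal G_{E_i}$. Hence they partition $E_i$ into cells. For at least one $i$, these cells are proper subsets.

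Choose arbitrary minimal centers $Z_i$ of $E_i$, and put $R'=R\cap(Z_1\times Z_2\times Z_3)$. It suffices to show that $R'$ and the cells $Z_i$ satisfy the hypotheses of the lemma. By induction $R$ then contains every such product $Z_1\times Z_2\times Z_3$.

By Lemma 11, $R'$ is nonempty, so it is a center of $R$ by Lemma 9(a),(b). Its projection $P$ to coordinates $i\neq j$ is thus a center of $E_i\times E_j$. The projection of $P$ to $E_i$ is a center contained in $Z_i$, so it equals $Z_i$. For $a\in Z_i$, Lemma 9(b),(c) shows that $P_a\subseteq Z_j$ is a center of $E_j$, so $P_a=Z_j$. Hence $P=Z_i\times Z_j$.

It remains to show that $R'_a$ is linked for $a\in Z_1$. It is subdirect in $Z_2\times Z_3$ by the previous paragraph, and we use the usual absorption argument [2]. Given $b,b'\in Z_2$, take a walk $w$ from $b$ to $b'$ in the bipartite graph $R_a$. Let $w_b$ be a walk of the same length going back and forth along one edge of $R'_a$ at $b$, and define $w_{b'}$ likewise.

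Apply $u$ vertexwise to $i-1$ copies of $w_{b'}$, one copy of $w$, and $M-i$ copies of $w_b$. By Lemma 10 the result is a walk in $R'_a$. For $i=1,\dots,M$, these walks concatenate to a walk from $b$ to $b'$. ∎

**Corollary 14.** *Every cell $D$ is filled, and $D^2$ is the only definable, connected, $\mathcal G_D$-invariant tolerance on $D$.*

*Proof.* A totally reflexive ternary relation $T$ on $D$ has full binary projections. Each $T_a$ contains $\{a\}\times D$ and $D\times\{a\}$, so it is linked. Lemma 13 gives the first statement. If the second failed, Lemma 12(b) would produce a nonempty proper $\mathcal G_D$-invariant subset of $D$. ∎

### D. Last step

Let $R\subseteq O_1\times\dots\times O_n$ be sorted. We prove that $R$ is rectangular by induction on $n$, the case $n=1$ being trivial. So let $n\ge2$. Every projection of $R$ to fewer coordinates is rectangular, and its fibres are therefore cells.

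Let $\theta_i$ consist of the pairs lying in a common $i$-fibre of $R$. It is a definable $\mathcal G$-invariant tolerance on $O_i$. Its connected components are definable and permuted by $\mathcal G$, so they are cells. By Corollary 14, $\theta_i$ is full on each of them. Thus $\theta_i$ is an equivalence relation whose classes are cells. We must show that every $i$-fibre is an entire $\theta_i$-class.

**Claim.** *Let $r\in R$ and $i\ne j$, and let $D$ be the $\theta_j$-class of $r_j$. There is an element $a$ in the $\theta_i$-class of $r_i$ such that replacing $r_i$ by $a$ and $r_j$ by any element of $D$ gives a tuple of $R$.*

*Proof of the claim.* Assume $(i,j)=(n-1,n)$. For $x\in A^{n-2}$ put
$$T_x=\{(z,z')\in D^2:\exists y\ R(x,y,z)\wedge R(x,y,z')\}.$$
It suffices to prove that $T_x=D^2$ for $x=(r_1,\dots,r_{n-2})$. Indeed, Lemma 12(a) then gives an $a$ with $(x,a,z)\in R$ for all $z\in D$, and taking $z=r_n$ shows that $(a,r_{n-1})\in\theta_{n-1}$.

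For $n=2$ the equality $T_x=D^2$ is the definition of $\theta_2$. Let $n\ge3$, and let $P$ be the projection of $R$ that omits coordinate $n-1$. Any two elements of $D$ lie in a common last-coordinate fibre of $P$. Since $P$ is rectangular, the set
$$X=\{x:(x,z)\in P\}$$
is the same for all $z\in D$. It is therefore definable and $\mathcal G_D$-invariant, and $T_x$ is a tolerance on $D$ for every $x\in X$.

Next, $X$ is ideal-free. Let $X_k$ be its projection to the first $k\le n-2$ coordinates. This is the section at $r_n$ of the projection of $R$ to coordinates $1,\dots,k,n$, a relation of arity less than $n$. So $X_1$ is a cell, and so is every section of $X_k$ over a tuple of $X_{k-1}$. Lemma 6 now applies repeatedly.

By the definition of $\theta_n$ we have $\bigcup_{x\in X}T_x=D^2$. By Lemma 7, the tolerance $\bigcap_{x\in X}T_x$ is connected. It is also definable and $\mathcal G_D$-invariant, so it equals $D^2$ by Corollary 14. This proves the claim. ∎

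Suppose $n=2$. By the claim, $R_a$ is an entire $\theta_2$-class for some $a\in O_1$. By transitivity this holds for all $a\in O_1$. The other coordinate is symmetric.

Suppose $n\ge3$. Take $r\in R$ and any three coordinates, say the first three. Let $E_i$ be the $\theta_i$-class of $r_i$, and put
$$R^*=\{(a_1,a_2,a_3)\in E_1\times E_2\times E_3:(a_1,a_2,a_3,r_4,\dots,r_n)\in R\}.$$
By the claim, any entry of a tuple of $R^*$ can be given an arbitrary value in its cell, at the cost of changing one other entry of our choice. Doing this twice shows that the binary projections of $R^*$ are full.

In particular, each $R^*_a$ with $a\in E_1$ is subdirect. By the claim it contains $\{b\}\times E_3$ for some $b$, so it is linked. Lemma 13 gives $R^*=E_1\times E_2\times E_3$. Hence every fibre through $r$ is an entire class, and Theorem 5 is proved. ∎

## V. Vertex-transitive digraphs

We use the quotient by common in-neighbours, a tool from the study of Maltsev digraphs [15], [12]. The *line digraph* $L(\mathfrak B)$ has the edges of $\mathfrak B$ as vertices, with $(a,b)\to(b,c)$. It commutes with direct products, and
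$$L(\mathfrak C_n)\cong\mathfrak C_n,\qquad L(\mathfrak D(q,k))\cong\mathfrak D(q,k+1).$$

*Proof of Theorem 4.* By Theorem 1, we must determine the finite, weakly connected, vertex-transitive digraphs $\mathfrak A$ that have an edge and a Maltsev polymorphism. We first show, by induction on $|A|$, that each of them is isomorphic to $\mathfrak C_n\times\prod_{k\le l}\mathfrak D(q_k,k)$ for some $n$, $l$ and $q_k$.

The edge relation is subdirect and rectangular. So the out-neighbourhoods $a^\to$ are the classes of the pp-definable equivalence relation $\rho$ of having a common in-neighbour. If $\rho$ is equality, the edge relation is a permutation, and $\mathfrak A$ is a directed cycle.

Otherwise $\mathfrak B=\mathfrak A/\rho$ is smaller and inherits all the assumptions. The map $a\mapsto([a]_\rho,a^\to)$ sends $A$ onto the edge set of $\mathfrak B$, and $a\to b$ holds iff $a^\to=[b]_\rho$. This map commutes with the transitive action of $\operatorname{Aut}(\mathfrak A)$, so all its preimages of edges have the same size $q$. Hence
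$$\mathfrak A\cong L(\mathfrak B)\times\mathfrak D(q,1),$$
and the induction hypothesis gives the required form.

A vertex whose words are all zero lies on a directed closed walk of length $n$, so by transitivity every vertex does. If $k>n$ and $q_k\ge2$, a word with $w_1\ne w_{n+1}$ lies on no such walk. Therefore $q_k=1$ for all $k>n$.

Conversely, each listed product is strongly connected. Its edge relation is a coset in an abelian group, so $x-y+z$ is a polymorphism. Rotations of $\mathfrak C_n$ give automorphisms. For $k\le n$ and $v\colon\mathbb Z_n\to\mathbb Z_{q_k}$, a further automorphism adds $v(i+j)$ to the $j$th letter of the $k$th word, at each vertex with cycle coordinate $i$. Since $i+1,\dots,i+k$ are distinct modulo $n$, these automorphisms generate a transitive group. ∎

## VI. The assumptions are needed

*1) Finiteness.* The structure $(\mathbb Q;<)$ is a transitive $\omega$-categorical model-complete core. Its idempotent commutative polymorphism $\min$ prevents it from pp-interpreting EVERYTHING with parameters. But $<$ is not rectangular, so Theorem 2 fails for infinite orbits.

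*2) Parameters.* The vertex-transitive graph $K_3\times K_3$ is not rectangular. Its polymorphisms $d(x,y)=(x_1,y_2)$ and $s(x)=(x_2,x_1)$ satisfy the nontrivial identity $s(d(x,y))\approx d(s(y),s(x))$. So it does not pp-interpret EVERYTHING without parameters.

*3) Orbits.* Add to the 6-cycle a looped vertex $*$ adjacent to all vertices. Sending $(x,x)$ to $x$ and all other pairs to $*$ is an idempotent commutative polymorphism. Yet no polymorphism is Maltsev on the orbit formed by the 6-cycle. The expansion by orbits in Theorem 1 therefore cannot be dropped.

*4) Transitivity.* Take the poset consisting of two disjoint two-element chains. Its idempotent polymorphisms, together with the automorphism exchanging the chains, form an algebra with surjective basic operations. A binary idempotent polymorphism may act as $\min$ within each chain and take any constant value on pairs from different chains. So the algebra has an idempotent commutative binary operation and no proper subalgebra. It has no Maltsev term, as it preserves the order. Szendrei's weaker hypothesis thus cannot replace transitivity.

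## VII. Conclusion

We close with two questions.

*1) Groups.* Cosets in powers of a finite group supply many transitive Maltsev structures. Is every finite transitive Maltsev structure, with constants, pp-constructible from the coset relations of some finite group?

*2) Removing the parameters.* In [1], identities are found for all finite cores that do not pp-interpret EVERYTHING *without* parameters. What stronger identities hold when such a core is transitive? Our proof uses the cyclic polymorphism from its first step, so it does not address this case.
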